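\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tp}{^{\mathrm T}}

\begin{document}

\title{A Short Analysis of Relay-Explorer Controller Synthesis with
Intermittent Communication and Metric Temporal Logic Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Xu, Zegers, Wu,
Phillips, Dixon and Topcu on \textit{relay-explorer} systems. The theorem
assumes that the relay agent's optimization problems are feasible, that
the tolerated estimation error fits within the communication range, and
that the goal region is large enough. It concludes that the synthesis
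algorithm terminates, that a \textit{metric temporal logic} (MTL)
specification is weakly satisfied, and that the explorers reach
\textit{approximate consensus}. The proof given here uses one
variation-of-constants estimate and one sign test for a quadratic form. It
needs no comparison lemma, no induction over servicing times, and no second
analysis after the explorers enter the goal region. It also weakens the
condition on the goal radius and sharpens the ultimate bound. We keep two
conventions on which the original proof relies: the specification bounds
the time between visits by the maximum dwell time, which requires
correcting an index in its printed formula, and the asymptotic claim
concerns a relay agent that stays in operation. Examples show that the
statement is false if either convention is dropped.
\end{abstract}

\section{Introduction}
\label{sec_intro}

A robot that navigates by dead reckoning accumulates error until it is told
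where it is. Chen et al.~\cite{Chen} derived \textit{dwell-time conditions}
that limit how long such a robot may stay away from a region with state
feedback. Zegers et al.~\cite{Zegers} let a better equipped agent carry the
feedback to the others. Xu et al.~\cite{Allerton} expressed the resulting
deadlines in \textit{metric temporal logic} (MTL) and planned that agent's
motion by repeated mixed-integer optimization, a technique also used in
predictive control from temporal logic~\cite{Raman}.

The subject of this paper is Theorem~4 of Xu, Zegers, Wu, Phillips, Dixon
and Topcu~\cite{Xu}, which extends the scheme to \textit{explorers} with
arbitrary stabilizable linear dynamics, served by one \textit{relay agent}.
Under a feasibility assumption and bounds on the communication and goal
radii, it asserts termination, correctness and approximate consensus. The
only earlier proof that we know is the one in~\cite{Xu}. The argument
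in~\cite{Allerton} concerns another controller, and it needs an input
matrix of full row rank and a minimum dwell time.

The proof in~\cite{Xu} has four stages. A Lyapunov function and a nonlinear
comparison equation bound the estimation error. An induction identifies the
planned servicing times with the actual ones. A second Lyapunov inequality
is integrated to a transient bound, which brings the explorers into the
goal region. Finally, that bound is applied again with a smaller constant.

This paper shortens the argument in two ways. (a) We examine a single
maximal interval without state feedback. If it outlasted the dwell time,
the relay agent would make contact inside it, which is absurd. This
replaces the first two stages. (b) We observe that the estimation error is
present only outside the goal region, where the tracking error is so large
that the stabilizing term already dominates. One quadratic form therefore
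decreases all the way to the \emph{final} bound, however often the explorer
crosses the boundary of the region. This replaces the last two stages, and
permanent entry into the goal region becomes a consequence of the bound. As
a by-product, the ultimate bound improves by the square root of the
condition number of the Riccati solution.

The model, the algorithm, the error equations, the derivative of the
quadratic form and the triangle inequality for the communication range all
come from~\cite{Xu,Allerton}. Variation of constants and the sublevel-set
argument for ultimate boundedness are classical; for the latter
see~\cite[Sec.~4.8]{Khalil}. The contribution is their arrangement in (a)
and (b). No theorem from these sources is invoked.

Read literally, the statement in~\cite{Xu} fails at two points. Its printed
MTL formula allows one more sampling period between visits than its proof
uses, and its algorithm stops although its proof uses services for all
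time. At both points we adopt the reading that the original proof uses
(Section~\ref{sec_synthesis}), and we impose no other restriction.
Section~\ref{sec_examples} gives counterexamples to the literal readings.

\section{Problem Formulation}

The setting is that of~\cite{Xu}. We write $\norm{\cdot}$ for the Euclidean
norm of a vector and for the largest singular value of a matrix.

\subsection{Agent Dynamics}
The relay agent has index $0$, and the explorers have indices
$i\in F\triangleq\{1,\dots,Q\}$. Their states and positions obey
\begin{equation}
\begin{aligned}
\dot x_0&=A_0x_0+B_0u_0, & y_0&=C_0x_0,\\
\dot x_i&=Ax_i+Bu_i+d_i, & y_i&=Cx_i.
\end{aligned}
\label{dynamics}
\end{equation}
Here $(A,B)$ is stabilizable, $C\neq0$, and $d_i$ is a continuous
disturbance with $\norm{d_i(t)}\le\bar d_i$, where $\bar d_i>0$. States are
locally absolutely continuous and satisfy \eqref{dynamics} almost
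everywhere.

\subsection{Communication}
Fix a goal state $x_g$ with $\norm{x_g}\le\bar x_g$. Explorer $i$ is in the
\textit{goal region} when $\norm{y_i-Cx_g}\le R_f$. It shares with the
relay agent an estimate $\hat x_i$ of its state, and
$\hat y_i\triangleq C\hat x_i$.

Let $R$ be the communication radius, let $\eta\in[0,R)$, and let
$t[j]=jT_s$, $j=0,1,\dots$, be the sampling times. A \textit{visit} to
explorer $i$ is a sampling time at which the proposition
\[
\pi_i:\quad \norm{y_0-\hat y_i}\le\eta
\]
holds, the estimate being read before any service at that time. The
switching signal of~\cite{Xu} opens the channel of explorer $i$ at its
visits. A visit is a \textit{service} if the true distance satisfies
$\norm{y_0-y_i}\le R$.

An explorer knows its true state at time $0$, at each service, and whenever
it is in the goal region (see \cite[Sec.~II-B and Remark~2]{Xu}). We call
these its \textit{reset times}. They form a closed set, because $y_i$ is
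continuous and the sampling times are discrete.

\subsection{Approximate Consensus}
The tracking error and the estimation error are
\[
e_i\triangleq x_g-x_i,\qquad e_{1,i}\triangleq\hat x_i-x_i.
\]
The explorers reach \textit{approximate consensus} if
$\limsup_{t\to\infty}\norm{e_i(t)}\le R_f/\norm C$ for every $i\in F$.

\subsection{State Observer and Controller}
Given $k>0$, let $P$ be the positive definite solution of
\begin{equation}
A\tp P+PA-2PBB\tp P=-kI.
\label{ARE}
\end{equation}
Explorer $i$ applies $u_i=B\tp P(x_g-\hat x_i)$. Its estimate equals $x_i$
at reset times, and otherwise follows
$\dot{\hat x}_i=A(\hat x_i-x_g)+Bu_i$ from the latest reset. Substitution
in \eqref{dynamics} gives
\begin{align}
\dot e_{1,i}&=Ae_{1,i}-Ax_g-d_i\quad\text{between resets},\label{e1}\\
\dot e_i&=(A-BB\tp P)e_i+BB\tp Pe_{1,i}-Ax_g-d_i.\label{e}
\end{align}

\subsection{Metric Temporal Logic (MTL)}
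\label{sec_mtl}
A \textit{trace} $w^{0:H}$ lists the samples $w^j$ of
$(y_0,\hat y_1,\dots,\hat y_Q)$ for $j=0,\dots,H$. Formulas are built from
$\top$ and propositions about a sample, using $\neg,\wedge,\vee$ and
$\mathcal U_{\mathcal I}$, where $\mathcal I$ is an interval of nonnegative
integers. The formula $\phi_1\mathcal U_{\mathcal I}\phi_2$ at index $j$
expands to
\[
\bigvee_{j'\in j+\mathcal I}\Big((\phi_2\text{ at }j')\wedge
\bigwedge_{j\le j''<j'}(\phi_1\text{ at }j'')\Big).
\]
As usual, $\Diamond_{\mathcal I}\phi\triangleq\top\mathcal U_{\mathcal I}\phi$
and $\Box\phi\triangleq\neg\Diamond_{[0,\infty)}\neg\phi$. The next
definition is the weak view of~\cite{Eisner}, obtained by unrolling
\cite[Definitions~1 and~2]{Xu}.

\begin{definition}
Expand $\phi$ at index $0$ and push all negations onto the propositions.
The trace $w^{0:H}$ \emph{weakly satisfies} $\phi$ if the result is true
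when literals with index at most $H$ are evaluated on the trace and all
later literals are declared true.
\end{definition}

Shortening a trace can only turn literals to true. Hence weak satisfaction
passes to prefixes.

\subsection{Problem Statement}
\begin{problem}
Choose the inputs of the relay agent, with their total norm as the cost, so
as to obtain the following.\\
Correctness: a given MTL formula is weakly satisfied.\\
Stability: each $e_{1,i}$ is bounded.\\
Approximate Consensus: $\limsup_{t\to\infty}\norm{e_i(t)}\le R_f/\norm C$
for each $i\in F$.
\end{problem}

\section{Stability and Consensus Analysis}

Fix a tolerance $V_T>0$ and let
$\kappa_i\triangleq\norm A\bar x_g+\bar d_i$. The \textit{maximum dwell
time} $\tau_i$ is defined by
\begin{equation}
\kappa_i\int_0^{\tau_i}\exp(\norm As)\,ds=V_T.
\label{tau}
\end{equation}
For $A\ne0$ this is the value $\norm A^{-1}\ln(1+V_T\norm A/\kappa_i)$
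of~\cite{Xu}. Let $\chi\triangleq\lambda_{\max}(P)/\lambda_{\min}(P)\ge1$
and
\begin{align*}
\rho_i^*&\triangleq2\bar d_i\norm P+2\norm{PA}\bar x_g,\\
\rho_i&\triangleq\rho_i^*+2V_T\norm{PBB\tp P}.
\end{align*}
The bounds in~\cite{Xu} are stated through
$\Lambda(\rho)\triangleq\chi\rho/k$.

We first show that frequent visits keep the estimation error small.

\begin{theorem}
\label{thm_stability}
Suppose that $\eta+\norm CV_T\le R$ and that every interval $(t,t+\tau_i]$,
$t\ge0$, contains a visit to explorer $i$. Then $\norm{e_{1,i}(t)}\le V_T$
for all $t\ge0$.
\end{theorem}

\begin{proof}
The error vanishes at reset times. Let $(a,b)$, $b\le\infty$, be a maximal
interval without resets. Then $e_{1,i}(a)=0$, and variation of constants in
\eqref{e1} gives
\[
\norm{e_{1,i}(t)}\le\kappa_i\int_0^{t-a}\exp(\norm As)\,ds,
\qquad a<t<b.
\]
By \eqref{tau} this is at most $V_T$ when $t\le a+\tau_i$, so it suffices
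to show that $b\le a+\tau_i$. Otherwise $(a,b)$ contains a visit
$t\le a+\tau_i$, at which
\[
\norm{y_0-y_i}\le\norm{y_0-\hat y_i}+\norm{Ce_{1,i}}
\le\eta+\norm CV_T\le R.
\]
This visit is a service, hence a reset in $(a,b)$, a contradiction.
\end{proof}

Next we obtain the final bound on the tracking error directly.

\begin{theorem}
\label{thm_consensus}
If $\norm{e_{1,i}(t)}\le V_T$ for all $t\ge0$ and $\rho_i\norm C<kR_f$,
then
\[
\limsup_{t\to\infty}\norm{e_i(t)}\le\sqrt\chi\,\rho_i^*/k.
\]
\end{theorem}

\begin{proof}
Let $V\triangleq e_i\tp Pe_i$, which is locally absolutely continuous. By
\eqref{ARE} and \eqref{e}, almost everywhere
\[
\dot V=-k\norm{e_i}^2+2e_i\tp P(BB\tp Pe_{1,i}-Ax_g-d_i).
\]
Since $e_{1,i}=0$ in the goal region,
\begin{equation}
\dot V\le-\norm{e_i}\cdot
\begin{cases}
k\norm{e_i}-\rho_i^*&\text{in the goal region},\\
k\norm{e_i}-\rho_i&\text{outside it}.
\end{cases}
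\label{sign}
\end{equation}
Take any $\varepsilon$ with $0<\varepsilon\le kR_f/\norm C-\rho_i$, and put
$c\triangleq\lambda_{\max}(P)(\rho_i^*+\varepsilon)^2/k^2$. Suppose that
$V>c$. Then $k\norm{e_i}>\rho_i^*+\varepsilon$, so the first expression in
\eqref{sign} exceeds $\varepsilon$. The second also exceeds $\varepsilon$
wherever it applies, because $\norm{e_i}>R_f/\norm C$ outside the goal
region. Hence
\[
\dot V\le-\varepsilon^2/k\quad\text{almost everywhere on }\{V>c\}.
\]
Thus $V$ is at most $c$ by time $kV(0)/\varepsilon^2$. It cannot exceed $c$
later, since it would have been decreasing from the last time it equalled
$c$. From then on,
\[
\norm{e_i}\le\sqrt{c/\lambda_{\min}(P)}
=\sqrt\chi\,(\rho_i^*+\varepsilon)/k.
\]
Let $\varepsilon\to0$.
\end{proof}

\begin{remark}
The estimate read at a visit is either exact or a left limit of
$\hat x_i$. Under the hypotheses of Theorem~\ref{thm_stability}, the
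triangle inequality in its proof therefore shows that every visit is a
service. This is the fact that~\cite{Xu} establishes by induction.
\end{remark}

\section{Controller Synthesis with Intermittent Communication and MTL
Specifications}
\label{sec_synthesis}

Let $n_i\triangleq\lfloor\tau_i/T_s\rfloor$. The specification is
$\phi=\phi_{\mathrm m}\wedge\phi_{\mathrm p}$, where $\phi_{\mathrm p}$ is
an arbitrary formula for practical constraints such as recharging, and
\begin{equation}
\phi_{\mathrm m}\triangleq\bigwedge_{i\in F}\Box\Diamond_{[1,n_i]}\pi_i.
\label{phim}
\end{equation}

For a horizon $N\ge1$, the problem $\mathrm{Opt}(\ell)$ minimizes
$\sum_{j=\ell}^{\ell+N-1}\norm{u_0^j}$ subject to input bounds, sampled
models that predict $y_0$ and the $\hat y_i$, and the following constraint.
\begin{quote}
(W) The recorded trace $w^{0:\ell}$, followed by the predicted samples up
to index $\ell+N-1$, weakly satisfies $\phi$.
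\end{quote}
In~\cite{Xu}, (W) is imposed by substituting the recorded truth values into
$\phi$. It is the only feature of $\mathrm{Opt}(\ell)$ that the proof uses.
Algorithm~\ref{alg} restates the procedure of~\cite{Xu}.

\begin{algorithm}[h]
\caption{Synthesis for the relay agent, after~\cite{Xu}.}
\label{alg}
\begin{algorithmic}[1]
\State $\ell\gets0$, $\ell^*\gets0$; solve $\mathrm{Opt}(0)$ for a plan
\While{some explorer is outside the goal region at $t[\ell]$}
\If{$t[\ell]$ is a visit or $\ell\ge\ell^*+N$}
\State load the new estimates of the serviced explorers
\State solve $\mathrm{Opt}(\ell)$ for a new plan; $\ell^*\gets\ell$
\EndIf
\State apply the planned input $u_0^\ell$; $\ell\gets\ell+1$
\EndWhile
\State \Return the inputs, with the trace in (W) for $\mathrm{Opt}(\ell^*)$
\end{algorithmic}
\end{algorithm}

The two conventions announced in Section~\ref{sec_intro} are as follows.

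\textit{(C1) Visits are at most $n_iT_s$ apart.} This is how~\cite{Xu}
describes $\phi_{\mathrm m}$ in words, and it is the inequality used in the
proof there. Formula \eqref{phim} expresses it. The formula printed
in~\cite{Xu} has $[0,n_i]$ in place of $[1,n_i]$, which permits gaps of
$(n_i+1)T_s>\tau_i$.

\textit{(C2) Claims about $t\to\infty$ concern a relay agent that stays in
operation.} The proof in~\cite{Xu} applies the dwell-time condition to the
whole infinite sequence of services. Accordingly, we call
Algorithm~\ref{alg} with its exit test ignored the \textit{continued run}.

We can now state and prove Theorem~4 of~\cite{Xu}, with improved constants.

\begin{theorem}
\label{thm_main}
Let $\phi_{\mathrm m}$ be as in \eqref{phim}, let $\eta\in[0,R)$ and
$0<V_T\le(R-\eta)/\norm C$, and suppose for each $i\in F$ that
$\Lambda(\rho_i)\norm C<R_f$, or merely that
\begin{equation}
\max\{\rho_i,\sqrt\chi\,\rho_i^*\}\,\norm C<kR_f.
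\label{radius}
\end{equation}
(i) If every optimization in Algorithm~\ref{alg} is feasible, then the
algorithm terminates in finite time, and the trace that it returns weakly
satisfies $\phi$.\\
(ii) If every optimization in the continued run is feasible, then all its
recorded traces weakly satisfy $\phi$, each $\norm{e_{1,i}}$ is bounded by
$V_T$, and the explorers reach approximate consensus with
\begin{equation}
\limsup_{t\to\infty}\norm{e_i(t)}\le
\frac{\Lambda(\rho_i^*)}{\sqrt\chi}\le\Lambda(\rho_i^*).
\label{final}
\end{equation}
\end{theorem}

\begin{proof}
The condition $\Lambda(\rho_i)\norm C<R_f$ implies \eqref{radius}, since
$\chi\ge1$ and $\rho_i\ge\rho_i^*$.

(ii) A problem is solved at least once every $N$ steps. Every recorded
trace is therefore a prefix of a trace in (W), and so weakly satisfies
$\phi$. Given $t\ge0$, put $j=\lfloor t/T_s\rfloor$. Since $w^{0:j+n_i}$
weakly satisfies \eqref{phim}, one of $t[j+1],\dots,t[j+n_i]$ is a visit to
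explorer $i$, and these times lie in $(t,t+\tau_i]$.
Theorems~\ref{thm_stability} and~\ref{thm_consensus} now give
$\norm{e_{1,i}}\le V_T$ and \eqref{final}. By \eqref{radius},
\begin{equation}
\limsup_{t\to\infty}\norm C\norm{e_i(t)}<R_f\qquad(i\in F).
\label{inside}
\end{equation}

(i) A run that never stopped would be a continued run with feasible
optimizations. By \eqref{inside}, all $Q$ explorers would be in the goal
region at every sufficiently late sampling time, and the loop would exit.
Hence the algorithm terminates. The returned trace weakly satisfies $\phi$
by (W).
\end{proof}

\begin{remark}
The particular continuation in (C2) is immaterial. By
Theorems~\ref{thm_stability} and~\ref{thm_consensus}, the bound
\eqref{final} holds under the same parameter conditions for any motion of
the relay agent that visits each explorer $i$ in every interval
$(t,t+\tau_i]$.
\end{remark}

\section{Examples}
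\label{sec_examples}

This section is not needed for the proof. We first compare constants on the
case study of~\cite{Xu}, which has double-integrator explorers, $k=0.1$,
$V_T=1$, $\max_i\bar d_i=0.04$ and $x_g=0$. Taking $\bar x_g=0$, the most
disturbed explorer has $\chi\approx5.74$, $\rho_i^*\approx0.052$ and
$\rho_i\approx0.70$. Theorem~\ref{thm_main} lowers the required goal radius
from about $40$ to about $7$, and the ultimate bound from about $3.0$ to
about $1.2$. The radius $R_f=5$ simulated in~\cite{Xu} meets neither
sufficient condition.

The next two scenarios show that the statement in~\cite{Xu} fails without
(C1) and without (C2). Both have $Q=1$, $x_g=0$, $\phi_{\mathrm p}=\top$
and $N=1$, so that predictions play no role. The input bounds allow
$u_0=0$.

\noindent\textbf{Scenario 1} (the window $[0,n_i]$):
Let $A=B=C=1$ and $k=4$, so that $P=2$. Take
$d_1\equiv\bar d_1=\bar x_g=1$, $V_T=R=2$, $\eta=0$, $R_f=7$ and
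$T_s=\ln2$. Then $\tau_1=T_s$, $n_1=1$ and $\Lambda(\rho_1)=6<R_f$. From
$x_1(0)=25$, until the next reset,
\begin{align*}
\hat y_1(t)&=25\exp(-t),\\
y_1(t)&=25\exp(-t)+\exp(t)-1\ge9>R_f.
\end{align*}
Let the relay agent be a third-order linear system whose unforced output is
$y_0(t)=25\exp(-t)+\sin(\pi t/(2T_s))$. With $u_0=0$, the visits are
exactly the times $t[j]$ with $j$ even. Thus $\Box\Diamond_{[0,1]}\pi_1$
holds, and every optimization is feasible with optimal input $0$. At a
visit with $j\ge2$, however, the true distance is $2^j-1>R$. No reset
occurs after time $0$, so $y_1\to\infty$ and the algorithm never
terminates.

\noindent\textbf{Scenario 2} (no service after termination):
Let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C\tp=d_1=\begin{bmatrix}1\\0\end{bmatrix},
\]
and $k=18$, so that $B\tp P=[\,3\ \ 2\sqrt3\,]$. Choose the other
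parameters so that $\eta+V_T\le R$, $\Lambda(\rho_1)<R_f$ and $n_1\ge1$.
Start from $x_1(0)=[R_f,v]\tp$ with $v=\exp(\sqrt3R_f)$. Then
$\mathrm{Opt}(0)$ is feasible, and the algorithm exits at once. Without
further resets,
\[
y_1(t)=\big(R_f+(v+\sqrt3R_f)t\big)\exp(-\sqrt3t)+t.
\]
The first term is positive, and by convexity of $\exp(\sqrt3t)$ it is at
least $R_f$ for $0\le t\le R_f$. Hence $y_1(t)>R_f$ for all $t>0$, and the
goal region never resets the estimate again. If services cease at
termination, then $y_1\to\infty$.

\section{Conclusion}

Under conventions (C1) and (C2), the guarantee of~\cite{Xu} for feasible
runs rests on two facts. No interval without feedback outlasts the maximum
dwell time, and the estimation error acts only where the stabilizing term
dominates it. As in~\cite{Xu}, feasibility of the successive optimizations
is assumed. Conditions on the relay agent that ensure it are a natural
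subject for further work.

\begin{thebibliography}{9}

\bibitem{Chen}
H.-Y. Chen, Z.~I. Bell, P.~Deptula, and W.~E. Dixon, ``A switched systems
approach to path following with intermittent state feedback,'' \emph{IEEE
Trans. Robotics}, vol.~35, 2019. arXiv:1803.05584.

\bibitem{Zegers}
F.~M. Zegers, H.-Y. Chen, P.~Deptula, and W.~E. Dixon, ``A switched systems
approach to consensus of a distributed multi-agent system with intermittent
communication,'' in \emph{Proc. American Control Conf.}, 2019.

\bibitem{Allerton}
Z.~Xu, F.~M. Zegers, B.~Wu, W.~Dixon, and U.~Topcu, ``Controller synthesis
for multi-agent systems with intermittent communication: A metric temporal
logic approach,'' in \emph{Proc. Allerton Conf. on Communication, Control,
and Computing}, 2019. arXiv:1909.09939.

\bibitem{Raman}
V.~Raman, A.~Donz\'e, M.~Maasoumy, R.~M. Murray,
A.~Sangiovanni-Vincentelli, and S.~A. Seshia, ``Model predictive control
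for signal temporal logic specification,'' arXiv:1703.09563, 2017.

\bibitem{Xu}
Z.~Xu, F.~M. Zegers, B.~Wu, A.~J. Phillips, W.~Dixon, and U.~Topcu,
``Controller synthesis for multi-agent systems with intermittent
communication and metric temporal logic specifications,'' arXiv:2104.08329,
2021.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{Eisner}
C.~Eisner, D.~Fisman, J.~Havlicek, Y.~Lustig, A.~McIsaac, and
D.~Van~Campenhout, ``Reasoning with temporal logic on truncated paths,'' in
\emph{Proc. Computer Aided Verification}, 2003.

\end{thebibliography}

\end{document}
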